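# How Much Mixup Changes the Model Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup trains a model on convex combinations of examples. Kimura (2020) proposed to measure its regularizing effect by the resulting drop in empirical Rademacher complexity, and estimated this drop by comparing two upper bounds. We study the difference of the complexities themselves. For linear classifiers we determine its order for every sample, apart from a necessary parity restriction. For Frobenius-norm-bounded ReLU networks we determine its worst-case order, up to absolute constants, at every depth and width. The network rate can exceed the earlier estimate by a factor of order $\sqrt n$, and mixup can increase the complexity of networks, which never happens for linear classifiers.

## 1 Introduction

Data augmentation is a standard remedy for over-fitting. Mixup [12] augments a sample with the points

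$$\tilde x_{ij}=\lambda x_i+(1-\lambda)x_j,$$

and mixes the labels in the same proportion. Kimura [5] asked how much this lowers the empirical Rademacher complexity. After replacing $x_j$ by its mean, he obtained the estimates

$$(1-\lambda)\frac{\Lambda s}{\sqrt n}\quad\text{(linear classifiers)},\qquad (1-\lambda)\frac{2^{L+1/2}W\rho}{\sqrt n}\quad\text{(networks with $L$ layers)}. \tag{1}$$

Here $\Lambda$ and $W$ bound the weights, and $s$ and $\rho$ are the root-mean-square and the largest distance of the inputs from their mean. Both estimates come from subtracting one upper bound from another, and the second is stated only as a difference of upper bounds. Such a subtraction determines neither the size nor the sign of the actual change.

We prove the following about the actual change.

- For linear classifiers, mixup never increases the complexity, and we find the order of the reduction sample by sample (Theorem 1). It is much smaller than (1) when the mean dominates the spread.
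- For networks, the largest reduction over samples with mean of norm at most $M$ and noise at most $\rho$ has order
$$W\min\Big\{\frac{\rho}{\sqrt n},\ (1-\lambda)\Big(\frac{\rho}{\sqrt n}+\min\{M,\rho\}\Big)\Big\},$$
with absolute constants (Theorems 2 and 3).
- For networks, mixing with $1-\lambda$ of order $n^{-1/2}$ can increase the complexity by a constant factor. This also holds for ordinary mixup with random partners (Theorem 3).
- For data far from the origin, the reductions for networks and for linear classifiers have the same explicit leading term (Theorem 4).

## 2 Related Works

### 2.1 Mixup and Complexity

Besides [5], the closest work is that of Shimada et al. [11]. They build the mixing into the predictor and show that an upper bound on the complexity decreases, because the variance term in it is multiplied by $\mathbb E[\lambda^2+(1-\lambda)^2]$. Zhang et al. [13] bound the complexity of classes defined by a second-order approximation of the mixup loss. Carratino et al. [2] decompose mixup into a shrinkage toward the mean and a random perturbation. Chen et al. [3] show that averaging a loss over a group of augmentations cannot increase its complexity. None of these works gives matching bounds on the change caused by mixing the inputs.

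### 2.2 Norm-Based Bounds for Networks

The factor $2^L$ in (1) comes from Neyshabur et al. [8]. Golowich et al. [4] reduced it to $\sqrt L$, and [9, 10] give refinements under additional operator-norm constraints. These results bound a single complexity. The resulting bounds on a difference vanish neither as $\lambda\to1$ nor as the spread of the data tends to zero. We use the description of networks by iterated convex hulls, for which see [7, 8].

## 3 Notations and Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. Let $B=(x_1,\dots,x_n)$ be a sample in $\mathbb R^d$ with $n\ge2$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put $S=\sum_i\sigma_i$.

**Definition 1 (Empirical Rademacher complexity).**
$$\hat{\mathfrak R}_B(H)=\frac1n\,\mathbb E\sup_{h\in H}\sum_i\sigma_ih(x_i).$$

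**Definition 2 (Complexity reduction).** For a doubly stochastic matrix $P$, write $(Px)_i=\sum_jP_{ij}x_j$. The mixed sample and the reduction are
$$\tilde B=\big(\lambda x_i+(1-\lambda)(Px)_i\big)_{i\le n},\qquad \Delta_P(H)=\hat{\mathfrak R}_B(H)-\hat{\mathfrak R}_{\tilde B}(H),$$
where $\lambda\in[0,1]$. We single out two schemes, each with a *strength* $t$.

- *Averaged mixup*, the model of [5], has $P_{ij}=1/n$ and $t=1-\lambda$.
- *Shuffled mixup*, the usual implementation, has $P$ a uniformly random permutation matrix and $t=\lambda(1-\lambda)$.

For either scheme we write $\Delta(H)=\mathbb E_P\Delta_P(H)$. For shuffled mixup, inverting the permutation shows that $\Delta$ is unchanged under $\lambda\mapsto1-\lambda$.

**Definition 3 (Spread of a sample).** Let $\bar x$ be the sample mean, $m=\|\bar x\|$ and $\epsilon_i=x_i-\bar x$. Let $\rho=\rho_1\ge\dots\ge\rho_n$ be the ordered values of $\|\epsilon_i\|$. Put
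$$s^2=\frac1n\sum_i\|\epsilon_i\|^2,\qquad s_\perp^2=\frac1n\sum_i\|\epsilon_i^\perp\|^2,\qquad s_*=\frac1{\sqrt n}\sum_j\big(\sqrt j-\sqrt{j-1}\big)\rho_j .$$
Here $\perp$ denotes the component orthogonal to $\bar x$, and $s_\perp=0$ if $m=0$. Mixing does nothing to a constant sample, so we assume $s>0$ and put
$$r=\sqrt{m^2+s^2},\qquad q=\max\{s/r,\ n^{-1/2}\}.$$

We have $\sqrt n\,s_*=\int_0^\infty\sqrt{\#\{i:\|\epsilon_i\|>u\}}\,du$ and $s\le s_*\le\rho$. Hölder's inequality gives $s_*\le3(\frac1n\sum_i\|\epsilon_i\|^3)^{1/3}$.

By Birkhoff's theorem, $\tilde B$ is a convex combination of reorderings of $B$. Mixing therefore preserves $\bar x$. It does not increase $s,s_\perp,s_*$ or $\rho$, since these are convex symmetric functions of $(\epsilon_i)$.

We need some facts about $S$. For $j\equiv n \pmod 2$, Stirling's formula gives $\mathbb P(S=j)\le C/\sqrt n$. If also $|j|\le\sqrt n$, this probability is at least $c/\sqrt n$ and equals $\sqrt{2/(\pi n)}\,(1+O((1+j^2)/n))$. Summing over $j$, for $u\ge1$ we get
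$$\mathbb P(|S|\le u)\asymp\min\{1,u/\sqrt n\},\qquad \mathbb E[S^{-2};|S|>u]\le\frac{C}{u\sqrt n}, \tag{2}$$
and for $1\le u\le\sqrt n$,
$$\mathbb E[|S|^{-1};|S|>u]=\sqrt{\frac2{\pi n}}\log\frac{\sqrt n}u+O(n^{-1/2}). \tag{3}$$

Conditioning on $S$ separates the mean of a sample from its spread. The next lemma controls the effect of this conditioning.

**Lemma 1.** For every seminorm $N$ on $\mathbb R^n$,
$$\mathbb E\big[N(\sigma-\tfrac Sn\mathbf 1)^4\,\big|\,S\big]^{1/4}\le C\,\mathbb EN(\sigma).$$

*Proof.* Given $S$, let $\sigma'$ be an independent copy of $\sigma$. Since $\mathbb E[\sigma'|S]=\frac Sn\mathbf 1$, Jensen's inequality allows us to bound $N(\sigma-\sigma')$ instead.

Condition also on the set where $\sigma$ and $\sigma'$ differ. On this set, $\sigma$ is a uniform sign vector with sum zero. It can be generated by splitting the set into uniformly random pairs $(a_j,b_j)$ and giving them the signs $(\eta_j,-\eta_j)$, with $\eta_j$ independent and uniform. Thus $\sigma-\sigma'$ has the law of $2\sum_j\eta_je_{a_j}-2\sum_j\eta_je_{b_j}$.

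Given the pairs, each sum is a Rademacher vector with some coordinates set to zero. By Jensen's inequality, the conditional $L^4$ norm of $N(\sigma-\sigma')$ is therefore at most $4\|N(\sigma)\|_{L^4}$. Kahane's inequality $\|N(\sigma)\|_{L^4}\le C\,\mathbb EN(\sigma)$ [6, Theorem 4.7] finishes the proof. ∎

Let $V=\sum_i\sigma_i\epsilon_i$. We have $\sum_i\epsilon_i=0$ and $\mathbb E[\sigma_i\sigma_j|S]=\frac{S^2-n}{n(n-1)}$ for $i\ne j$. Together with Lemma 1, this gives
$$\mathbb E[V|S]=0,\qquad \mathbb E[\|V\|^2|S]=\frac{n^2-S^2}{n-1}s^2,\qquad \mathbb E[\|V\|^4|S]\le Cn^2s^4. \tag{4}$$
The same statements hold for $V^\perp$ with $s_\perp$ in place of $s$.

## 4 Complexity Reduction of Linear Classifiers

Let $H_\ell=\{x\mapsto\langle w,x\rangle:\|w\|\le\Lambda\}$, so that $\hat{\mathfrak R}_B(H_\ell)=\frac\Lambda n\mathbb E\|S\bar x+V\|$.

**Lemma 2.** Let $\Lambda=1$. Let $B'$ be a sample of size $n$ with the same mean as $B$ and with spreads $s'\le3s$ and $s'_\perp$. Then, with $r$ and $q$ computed from $B$,
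$$\hat{\mathfrak R}_{B'}(H_\ell)=\frac{m\,\mathbb E|S|}n+\frac{s_\perp'^2}{r\sqrt{2\pi n}}\log\frac1q+O\Big(\frac{sq}{\sqrt n}\Big).$$

*Proof.* If $m\le s$, then $q\ge1/\sqrt2$ and the triangle inequality suffices. Assume $m>s$, so that $s/m\le\sqrt2q$. Let $V$ refer to $B'$, and put
$$u=q\sqrt n,\qquad G=\mathbb E\big[\|S\bar x+V\|\,\big|\,S\big]-|S|m .$$
We always have $|G|\le Cs\sqrt n$. By (2), the event $|S|\le u$ contributes $O(sq\sqrt n)$ to $\mathbb EG$.

For $e=\bar x/m$, $a\ne0$ and any vector $v$,
$$\|ae+v\|=|a|+\operatorname{sgn}(a)\langle e,v\rangle+\frac{\|v^\perp\|^2}{2|a|}+O\Big(\frac{\|v\|^3}{a^2}\Big).$$
This is Taylor's theorem when $\|v\|\le|a|/2$, and follows from the triangle inequality otherwise. By (4), for $|S|>u$,
$$G=\frac{n^2-S^2}{n-1}\cdot\frac{s_\perp'^2}{2|S|m}+O\Big(\frac{s^3n^{3/2}}{S^2m^2}\Big).$$
By (2), the remainder contributes $O(sq\sqrt n)$ to $\mathbb EG$. By (3), the main term contributes
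$$\frac{s_\perp'^2}{2m}\Big(\sqrt{2n/\pi}\,\log\frac1q+O(\sqrt n)\Big).$$
Finally, $0\le1/m-1/r\le s^2/m^3$, so replacing $1/m$ by $1/r$ costs $O(s\sqrt n\,q^3\log(1/q))=O(sq\sqrt n)$. Divide by $n$. ∎

**Theorem 1.** Put
$$\Gamma=\frac1{\sqrt n}\Big(sq+\frac{s_\perp^2}r\log\frac1q\Big).$$

(a) For every sample and every doubly stochastic $P$, we have $0\le\Delta_P(H_\ell)\le C\Lambda(1-\lambda)\Gamma$.

(b) There is an absolute constant $c_0>0$ such that, if $n$ is even or $m\le c_0s\sqrt n$, both averaged and shuffled mixup satisfy
$$\Delta(H_\ell)\asymp\Lambda\,t\,\Gamma .$$

*Proof.* Take $\Lambda=1$. The complexity is a convex symmetric function of the sample, so Birkhoff's theorem gives $\Delta_P\ge0$.

As a function of $\lambda\in\mathbb R$, the reduction $\Delta_P(\lambda)$ is concave and vanishes at $1$. Hence $\Delta_P(\lambda)\le-(1-\lambda)\Delta_P(2)$ for $\lambda\le1$. The sample at $\lambda=2$ is $2x-Px$, which has mean $\bar x$ and spreads at most $3s$ and $3s_\perp$. Lemma 2 gives $|\Delta_P(2)|\le C\Gamma$. This proves (a). With the symmetry $\lambda\mapsto1-\lambda$ for shuffled mixup, it also proves the upper bound in (b).

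For the lower bound, let $\delta$ be the reduction under shuffled mixup at $\lambda=\frac12$. By concavity, $\Delta\ge2\min\{\lambda,1-\lambda\}\delta$ for shuffled mixup, and $\Delta\ge(1-\lambda)\Delta(0)$ for averaged mixup. By Jensen's inequality and (4), the constant sample has the least complexity among samples with mean $\bar x$. So the averaged reduction $\Delta(0)$ is at least $\delta$, and it suffices to prove $\delta\ge c\Gamma$.

Shuffling at $\lambda=\frac12$ halves $s_\perp^2$ in expectation. Lemma 2 therefore gives
$$\delta\ge\frac{c\,s_\perp^2}{r\sqrt n}\log\frac1q-\frac{Csq}{\sqrt n}. \tag{5}$$
We show next that $\delta\ge csq/\sqrt n$. A suitable convex combination of this bound and (5) gives $\delta\ge c\Gamma$.

Put $D(y,y')=\|y\|+\|y'\|-\|y+y'\|\ge0$ and $V'=\sum_i\sigma_i(P\epsilon)_i$. Given $S$, the vectors $V$ and $V'$ are independent and identically distributed, and
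$$2n\delta=\mathbb E\,D(S\bar x+V,\ S\bar x+V').$$
Write $\Sigma=\|V\|+\|V'\|$. Since $D(V,V')\le\Sigma$,
$$\|V\|\|V'\|-\langle V,V'\rangle=\tfrac12\big(\Sigma^2-\|V+V'\|^2\big)\le D(V,V')\Sigma\le D(V,V')^{1/2}\Sigma^{3/2}.$$
Conditional expectation and the Cauchy–Schwarz inequality give
$$\mathbb E[\|V\|\,|\,S]^4\le\mathbb E[D(V,V')|S]\ \mathbb E[\Sigma^3|S].$$
For $|S|\le n/2$, (4) and Hölder's inequality give $\mathbb E[\|V\|\,|\,S]\ge cs\sqrt n$ and $\mathbb E[\Sigma^3|S]\le C(s\sqrt n)^3$. Hence $\mathbb E[D(V,V')|S]\ge c_1s\sqrt n$ for an absolute $c_1>0$.

Adding $S\bar x$ to both arguments changes $D$ by at most $4|S|m$. With $c_0=c_1/8$ we obtain
$$2n\delta\ge\tfrac12c_1s\sqrt n\ \mathbb P\big(|S|\le\min\{n/2,\ c_0s\sqrt n/m\}\big).$$
If $m\le c_0s\sqrt n$, the probability is at least $cq$ by (2). Otherwise $n$ is even and $q\le C/\sqrt n$, so the event $S=0$ already has probability at least $cq$. ∎

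Since $\Gamma\le q\log(e/q)\,s/\sqrt n$, Theorem 1 gains the factor $q\log(e/q)\le1$ over the first estimate in (1). Some restriction in (b) is necessary. If $d=1$, $n$ is odd and $m\ge ns$, then $|V|\le|S|m$ always. The complexity then equals $\Lambda m\mathbb E|S|/n$ both before and after mixing.

## 5 Complexity Reduction of Neural Networks

Let $\phi(u)=\max\{u,0\}$. For $L\ge1$ and any choice of widths, consider the class of [5],
$$H_{L,W}=\Big\{x\mapsto v^{\top}\phi(W_L\cdots\phi(W_1x)):\ \|v\|=1,\ \prod_j\|W_j\|_F\le W\Big\}.$$
By homogeneity we take $W=1$ in the proofs and write $H=H_{L,1}$. This class contains $\pm\phi(\langle w,\cdot\rangle)$ whenever $\|w\|\le1$.

Let $F_0$ be the set of linear functions of norm at most one, and let
$$F_{j+1}=\operatorname{conv}\{\pm\phi\circ f:f\in F_j\},\qquad F=\bigcup_{j\le L}F_j .$$
All these functions are 1-Lipschitz and positively homogeneous. We have $H\subseteq F_L$. To see this, rescale the layers to have Frobenius norm at most one, normalize each row $w_i$, and use $\sum_i|v_i|\|w_i\|\le1$ for unit vectors $v$, inductively over the layers.

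### 5.1 Upper Bounds

The first two lemmas are auxiliary. They isolate the part of the complexity that comes from the mean, which mixing leaves unchanged. For $f\in\mathbb R^n$, let $\operatorname{osc}f=\max_if_i-\min_if_i$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma 3.** Let $K_0\subset\mathbf 1^\perp$ be nonempty, compact and symmetric, with $\operatorname{osc}f\le\omega$ on $K_0$. Define
$$K_{j+1}=\operatorname{conv}\{\pm\Pi\min(f,b):\ f\in K_j,\ \min_if_i\le b\le\max_if_i\},$$
where $\min(f,b)$ is taken coordinatewise. For a standard Gaussian vector $g$ and every $L$,
$$\mathbb E\max_{f\in K_L}\langle f,g\rangle\le\mathbb E\max_{f\in K_0}\langle f,g\rangle+5\omega\sqrt n .$$

*Proof.* The sets $K_j$ are compact, symmetric and increasing, and $\operatorname{osc}\le\omega$ on each. Put
$$J_g(f)=\langle f,g\rangle+3\sqrt n\operatorname{osc}f,\qquad Z(g)=\max_{K_L}J_g,\qquad Z_0(g)=\max_{K_0}J_g .$$
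The convex function $Z$ is differentiable almost everywhere, and we consider only such points $g$. There the maximizer $f_g=\nabla Z(g)$ is unique, and $f_{-g}=-f_g$. We show that $f_g\in K_0$ with probability at least $3/4$, using monotonicity of gradients and a Gaussian change of measure.

Call a nonempty proper subset $T\subset\{1,\dots,n\}$ *admissible* for $f$ if $f$ is maximal at every coordinate in $T$ and $f+\eta\Pi\mathbf 1_T\in K_L$ for some $\eta>0$. Fix an ordering of the subsets. Let $E_T$ be the Borel set of those $g$ for which $T$ is the first admissible set for $f_g$. The perturbation raises $\operatorname{osc}$ by $\eta$, so optimality gives
$$\langle\Pi\mathbf 1_T,g\rangle\le-3\sqrt n\qquad(g\in E_T). \tag{6}$$

Suppose $f_g\in K_{j+1}\setminus K_j$ for some $j<L$. Since $J_g$ is convex and its maximizer is unique, $f_g=\pm\Pi\min(f,b)$ with $f\in K_j$ and $\min_if_i\le b<\max_if_i$. Raising $b$ slightly shows that $\{i:f_i>b\}$ is admissible for $\pm f_g$. So if $f_g\notin K_0$, then $g$ or $-g$ lies in some $E_T$.

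Fix $k=2^{-a}n$ with $a\in\{0,1,\dots\}$. For $k/2<|T|\le k$, put $v_T=(k/|T|)\Pi\mathbf 1_T$, so that $\|v_T\|^2\le2k$. Let $\theta=3\sqrt n/(2k)$. We claim that the translates $E_T+\theta v_T$ are disjoint.

Suppose $g+\theta v_T=g'+\theta v_{T'}$ with $g\in E_T$ and $g'\in E_{T'}$. We have $\langle f_g,v_T\rangle=k\max_i(f_g)_i\ge\langle f_g,v_{T'}\rangle$, and similarly for $g'$. Hence
$$[J_g(f_g)-J_g(f_{g'})]+[J_{g'}(f_{g'})-J_{g'}(f_g)]=-\theta\langle f_g-f_{g'},v_T-v_{T'}\rangle\le0 .$$
Uniqueness forces $f_g=f_{g'}$, and so $T=T'$. This proves the claim.

By (6), translation by $\theta v_T$ multiplies the Gaussian density on $E_T$ by at least $\exp(3\theta\sqrt n-\theta^2k)=\exp(9\cdot2^a/4)$. The translates for one value of $a$ have total measure at most one. Therefore
$$\mathbb P(f_g\notin K_0)\le2\sum_{a\ge0}e^{-9\cdot2^a/4}<\tfrac14 .$$

Thus $Z-Z_0$ vanishes with probability at least $3/4$. It is $\omega\sqrt n$-Lipschitz, because $\|f\|\le\omega\sqrt n/2$ on $K_L$. By the Gaussian Poincaré inequality [1, Theorem 3.20], its variance is at most $\omega^2n$. It follows that $\frac34(\mathbb E[Z-Z_0])^2\le\omega^2n$, so $\mathbb EZ\le\mathbb EZ_0+2\omega\sqrt n$. Removing the oscillation term costs at most $3\omega\sqrt n$. ∎

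**Lemma 4.** Let $N(a)=\sup_{h\in F}\big|\sum_ia_i(h(x_i)-h(\bar x))\big|$. Then $\mathbb EN(\sigma)\le60s_*\sqrt n$. Consequently,
$$\Big|\hat{\mathfrak R}_B(H)-\frac{m\,\mathbb E|S|}n\Big|\le\frac{60s_*}{\sqrt n}. \tag{7}$$

*Proof.* Let $I$ be a nonempty set of indices on which $\|\epsilon_i\|\le\beta$. Apply Lemma 3 in $\mathbb R^I$ with
$$K_0=\{\Pi(\langle w,x_i\rangle)_{i\in I}:\|w\|\le1\},\qquad\omega=2\beta .$$
If a vector $f$ has average $\bar f$, then $\phi(f)=\bar f\mathbf 1-\min(-\Pi f,\bar f)$. A threshold outside the range of a vector gives the same projection as the nearest endpoint. By induction, $\Pi(h(x_i))_{i\in I}\in K_j$ for every $h\in F_j$.

The Gaussian average of $K_0$ is at most $\beta\sqrt{|I|}$, so that of $K_L$ is at most $11\beta\sqrt{|I|}$. Passing to signs costs a factor $\sqrt{\pi/2}$, by Jensen's inequality. Centering at $h(\bar x)$ instead of at the average over $I$ adds at most $\beta\,\mathbb E|\sum_{i\in I}\sigma_i|$. So the indices in $I$ contribute at most $15\beta\sqrt{|I|}$ to $\mathbb EN(\sigma)$.

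Now sum over the sets $I_j=\{i:2^{j-1}<\|\epsilon_i\|\le2^j\}$, $j\in\mathbb Z$, and use
$$\sum_j2^j\sqrt{|I_j|}\le4\sum_j\int_{2^{j-2}}^{2^{j-1}}\sqrt{\#\{i:\|\epsilon_i\|>u\}}\,du=4s_*\sqrt n .$$
Inequality (7) follows because $\sup_{h\in H}Sh(\bar x)=|S|m$. ∎

**Theorem 2.** For every sample and every doubly stochastic $P$,
$$|\Delta_P(H_{L,W})|\le W\min\Big\{2(1-\lambda)s,\ \frac{120s_*}{\sqrt n}\Big\}.$$
For averaged mixup we also have $|\Delta(H_{L,W})|\le W(1-\lambda)(2m+60s_*/\sqrt n)$.

*Proof.* Mixing moves the points by at most $2(1-\lambda)s$ on average, and every $h\in H$ is 1-Lipschitz. This gives the first bound. Applying (7) to $B$ and $\tilde B$ gives the second.

For the last bound, homogeneity gives $|h(\lambda x_i+(1-\lambda)\bar x)-\lambda h(x_i)|\le(1-\lambda)m$. Hence $|\Delta|\le(1-\lambda)(\hat{\mathfrak R}_B(H)+m)$, and we apply (7). ∎

### 5.2 Matching Lower Bounds

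Theorem 2 has the minimum of $1-\lambda$ and $n^{-1/2}$ where (1) has their product. To show that this is necessary, we use a sample on which the optimal network can be computed exactly. Many of its pre-activations have size $n^{-1/2}$, so a shift of that size already matters.

Let $k=\lfloor n/2\rfloor$ and $k'=\lceil\gamma n\rceil$, where $\gamma\in(0,1/8]$ is an absolute constant fixed below and $n$ is large. Let $e_0,\dots,e_k$ be orthonormal. For $\nu\in[0,8\gamma]$, define the sample $A=(a_i)$ by
$$a_i=e_i\quad(i\le k),\qquad a_i=y_ie_0\quad(i>k).$$
Here $k'$ of the numbers $y_i$ with $i>k$ equal $1$, and the others equal $-\nu$. Set $y_i=0$ for $i\le k$.

**Lemma 5.** There are absolute constants $\gamma$ and $n_0$ such that the following holds for $n\ge n_0$. Let $P$ be doubly stochastic, $|\tau|\le1$, $0\le\zeta\le\min\{|\tau|,n^{-1/2}\}$ and $p_i\in[0,1]$. Put $A'=(a_i+\tau(Pa)_i)_i$ and $\delta_i=\tau(Py)_i$. Suppose that either

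1. $\nu=0$ and $\delta_i\ge\zeta p_i$ for all $i$, or
2. $\delta_i=\zeta$ and $p_i=1$ for all $i$.

Then
$$\hat{\mathfrak R}_{A'}(H)-\hat{\mathfrak R}_A(H)\ge\frac{c\zeta}n\sum_{i\le k}p_i-C\sqrt n\,\zeta^2-\frac{C|\tau|}{\sqrt n}.$$

*Proof.* **Step 1: the optimum on $A$.** Every $h\in F_j$ with $j\ge1$ satisfies
$$\sum_{i=1}^kh(e_i)^2+\big(|h(e_0)|+|h(-e_0)|\big)^2\le1. \tag{8}$$
Indeed, (8) holds for $\phi(\langle w,\cdot\rangle)$ with $\|w\|\le1$, and it is preserved by negation, convex combinations and composition with $\phi$.

Put $U=\sum_i\sigma_i\phi(y_i)$ and $U'=\sum_i\sigma_i\phi(-y_i)$. By homogeneity,
$$\sum_i\sigma_ih(a_i)=\sum_{i\le k}\sigma_ih(e_i)+Uh(e_0)+U'h(-e_0).$$
For $\xi=\pm1$, put $k_\xi=\#\{i\le k:\sigma_i=\xi\}$ and $Q_\xi=\max\{0,\xi U,\xi U'\}$. Each generator $\xi\,\phi\circ f$ of $F_L$ has constant sign. By (8) and Cauchy–Schwarz, the supremum of the last display over $H$ is at most
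$$Z=\max_{\xi=\pm1}\sqrt{k_\xi+Q_\xi^2}.$$

From now on let $\xi$ be a maximizing sign. The value $Z$ is attained by $\xi\phi(\langle w,\cdot\rangle)\in H$, where
$$w_i=\mathbf 1\{\sigma_i=\xi\}/Z\quad(1\le i\le k),\qquad w_0=\pm Q_\xi/Z .$$
The minus sign is used exactly when $\xi U'>\max\{0,\xi U\}$. Thus $n\hat{\mathfrak R}_A(H)=\mathbb EZ$, and $w_0\ge0$ when $\nu=0$.

**Step 2: $\mathbb Ew_0\ge c$.** Let $S_1=\sum_{i\le k}\sigma_i$. Comparing $\xi$ with the sign of $U$ gives $Q_\xi^2\ge U^2-|S_1|$. We also have $w_0Z\ge Q_\xi-2|U'|$ and $Z\ge\sqrt{k/2}$. Therefore
$$w_0\ge\frac{|U|}Z-\frac{|S_1|^{1/2}+2|U'|}{\sqrt{k/2}} .$$
Since $\mathbb EZ^2\le k+\mathbb EU^2+\mathbb EU'^2\le n$, the Cauchy–Schwarz and Khintchine inequalities give
$$\mathbb E\frac{|U|}Z\ge\frac{(\mathbb E|U|^{1/2})^2}{\mathbb EZ}\ge c\sqrt\gamma .$$
Moreover $\mathbb E|U'|\le8\gamma\sqrt n$. So $\mathbb Ew_0\ge c\sqrt\gamma-C\gamma-Cn^{-1/4}$, with $c,C$ independent of $\gamma$. Fix $\gamma$ small, and then $n_0$ large.

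**Step 3: a competitor on $A'$.** Let $I=\{i\le k:\sigma_i=-\xi\}$ and $w'=w-\zeta\sum_{i\in I}e_i$. Then $\|w'\|^2\le1+n\zeta^2\le2$. At the points $a_i'$ of $A'$,
$$\langle w',a_i'\rangle=\langle w',a_i\rangle+w_0\delta_i+\tau\sum_{j=1}^kP_{ij}w_j' .$$
The absolute values of the last terms sum over $i$ to at most $|\tau|\sqrt n$, and we discard them at that cost. The $i$-th term of $\xi\sum_i\sigma_i\phi(\langle w',a_i'\rangle)$ then behaves as follows.

- If $i\le k$ and $i\notin I$, it is at least $w_i+w_0\delta_i$.
- If $i\in I$, it equals $-\phi(w_0\delta_i-\zeta)=-w_0\delta_i+\min\{w_0\delta_i,\zeta\}$.
- The sum of the terms with $i>k$ differs from its value on $A$ by at most
$$\sum_\pm\Big|\sum_{i>k}\sigma_i\big[\phi(\pm(y_i+\delta_i))-\phi(\pm y_i)\big]\Big| .$$

Since $|\delta_i|\le|\tau|$, the last expression has expectation at most $2|\tau|\sqrt n$. The terms $\pm w_0\delta_i$ add up to $\xi w_0\sum_{i\le k}\sigma_i\delta_i$, whose absolute value has expectation at most $|\tau|\sqrt n$.

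Under either hypothesis, $\min\{w_0\delta_i,\zeta\}\ge\zeta w_0p_i$. Also $\sum_{i\in I}p_i=\frac12\sum_{i\le k}(1-\xi\sigma_i)p_i$, so Step 2 gives
$$\mathbb E\Big[w_0\sum_{i\in I}p_i\Big]\ge c\sum_{i\le k}p_i-\sqrt n .$$
The function $\xi\phi(\langle w',\cdot\rangle)/(1+n\zeta^2)$ belongs to $H$. Using $\zeta\le|\tau|$, we conclude that
$$(1+n\zeta^2)\,n\hat{\mathfrak R}_{A'}(H)\ge n\hat{\mathfrak R}_A(H)+c\zeta\sum_{i\le k}p_i-5|\tau|\sqrt n .$$
Since $\|a_i'\|\le2$, (7) gives $\hat{\mathfrak R}_{A'}(H)\le C/\sqrt n$, and the lemma follows. ∎

**Theorem 3.** Let $d\ge n$, $\rho_0>0$ and $M\ge0$. The following hold for every depth, all widths and every $\lambda\in[0,1]$.

(a) For averaged mixup,
$$\sup_{B:\ m\le M,\ \rho\le\rho_0}\Delta(H_{L,W})\asymp W\min\Big\{\frac{\rho_0}{\sqrt n},\ (1-\lambda)\Big(\frac{\rho_0}{\sqrt n}+\min\{M,\rho_0\}\Big)\Big\}.$$

(b) There are absolute constants $n_1$ and $t_0>0$ such that, for $n\ge n_1$, both averaged and shuffled mixup satisfy
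$$\sup_{B:\ \rho\le\rho_0}|\Delta(H_{L,W})|\asymp W\rho_0\min\{t,\ n^{-1/2}\}.$$
If $t\le t_0$, the largest *increase* $\sup_{B:\,\rho\le\rho_0}(-\Delta(H_{L,W}))$ has the same order.

*Proof.* The upper bounds follow from Theorem 2, using the symmetry in $\lambda$ for shuffled mixup. For the lower bounds, rescale so that $\rho_0=4$, and assume $t>0$.

(a) Let $\Delta^*$ be the supremum. It suffices to show
$$\Delta^*\ge ct/\sqrt n\qquad\text{and}\qquad\Delta^*\ge c\min\{t,\ tM,\ n^{-1/2}\}. \tag{9}$$
Take $k$ copies each of $e_0$ and $-e_0$, and a zero vector if $n$ is odd. The mean is zero, so $\Delta=t\,\hat{\mathfrak R}_B(H)$. The functions $\pm\phi(\langle e_0,\cdot\rangle)$ show that this is at least $ct/\sqrt n$. This proves the first inequality in (9). It also proves the second if $t>1/2$, $n<n_0$ or $M<2/\sqrt n$.

In the remaining case, let $c_2\le1$ be a small absolute constant and put
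$$\mu=\min\Big\{\gamma,\ \frac M2,\ \frac{c_2}{t\sqrt n}\Big\},\qquad\nu=\frac{k'+\mu n}{n-k-k'} .$$
For $n_0$ large enough we have $\nu\le8\gamma$, and the $y_i$ have average $-\mu$. Define $B$ by
$$x_i=(a_i-t\bar a)/\lambda .$$
Its mean is $\bar a$, of norm at most $\mu+n^{-1/2}\le M$. Its noise is at most $2/\lambda\le4$. Averaged mixup turns $B$ into exactly $A$.

Apply case 2 of Lemma 5 with $\tau=-t$ and $\zeta=t\mu$. Since $B=A'/\lambda$, we have $\hat{\mathfrak R}_B(H)\ge\hat{\mathfrak R}_{A'}(H)$. For $c_2$ small, the quadratic term is absorbed and
$$\Delta^*\ge ct\mu-Ct/\sqrt n .$$
By the first inequality in (9), $Ct/\sqrt n$ is at most a constant multiple of $\Delta^*$. Hence $\Delta^*\ge ct\mu$, which is the second inequality.

(b) Let $t\le t_0\le1/4$. We may assume $\lambda\ge1/2$, so that $\tau=(1-\lambda)/\lambda$ lies in $[t,4t]$. Take $B=A$ with $\nu=0$. Then $\tilde B=\lambda A'$, and therefore
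$$\hat{\mathfrak R}_{\tilde B}(H)\ge\hat{\mathfrak R}_{A'}(H)-Ct/\sqrt n .$$
Apply case 1 of Lemma 5 with $p_i=(Py)_i$ and $\zeta=c_3\min\{t,n^{-1/2}\}$, where $c_3$ is a small absolute constant. In both schemes $\mathbb E_Pp_i=k'/n\ge\gamma$. Thus
$$-\Delta\ge c\min\{t,n^{-1/2}\}-Ct/\sqrt n .$$
The last term is at most half of the first once $t_0$ is small and $n_1$ is large.

If $t>t_0$, take $k$ points at $e_0$ and the others at $0$. On nonnegative multiples of $e_0$, the classes $H$ and $F_0$ give the same functions. Here $m\asymp s\asymp1$, so for $n_1$ large Theorem 1 gives $\Delta\ge ct_0/\sqrt n$. ∎

Theorem 3 shows when the form $C(1-\lambda)W\rho/\sqrt n$ in (1) is valid for the actual complexities. It is valid, with an absolute constant, if $\lambda\le1/2$ or $m\le\rho/\sqrt n$. It fails in general, even with a constant depending on $L$. For $M=\rho$ and $1-\lambda=n^{-1/2}$, the reduction can have order $W\rho/\sqrt n$, whereas (1) has order $2^LW\rho/n$.

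## 6 The Choice of the Mixing Parameter

**Corollary 1.** For linear classifiers and every sample, the reduction under shuffled mixup is largest at $\lambda=1/2$. If $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$ and the hypothesis of Theorem 1(b) holds, then
$$\mathbb E_\lambda\Delta(H_\ell)\asymp\frac{\alpha}{2\alpha+1}\,\Lambda\Gamma .$$

*Proof.* The reduction is concave in $\lambda$ and symmetric about $1/2$. The second claim follows from Theorem 1 and $\mathbb E[\lambda(1-\lambda)]=\alpha/(4\alpha+2)$. ∎

This confirms, up to constants and for the actual complexity, the dependence on $\alpha$ suggested by the upper bound in [11]. It also shows that the preference in [5] for $\lambda$ near $0$ or $1$ cannot be explained by the reduction of linear complexity.

## 7 Geometric Perspective: Data Far from the Origin

When the sample lies in a small ball far from the origin, the best network for most sign vectors is linear on that ball.

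**Theorem 4.** Suppose that $\rho\le m/8$ and $\Lambda=W$. Put $q_*=\max\{s_*/m,\ n^{-1/2}\}$. For every doubly stochastic $P$,
$$|\Delta_P(H_{L,W})-\Delta_P(H_\ell)|\le CWq_*\min\Big\{(1-\lambda)s,\ \frac{s_*}{\sqrt n}\Big\}.$$
Consequently, with $\kappa=1-\lambda^2$ for averaged mixup and $\kappa=2\lambda(1-\lambda)$ for shuffled mixup,
$$\Delta(H_{L,W})=\frac{\kappa Ws_\perp^2}{r\sqrt{2\pi n}}\log\frac1q+O\Big(\frac{Ws_*q_*}{\sqrt n}\Big). \tag{10}$$

*Proof.* Let $\Phi(h)=\sum_i\sigma_ih(x_i)$ and $X=\sup_H\Phi-\sup_{F_0}\Phi$. Write $N=N(\sigma)$ for the seminorm of Lemma 4. Both suprema are within $N$ of $|S|m$, so $|X|\le2N$.

We claim that $X=0$ outside the event $E=\{|S|m\le4N\}$. By symmetry assume $Sm>4N$. Any $h\in F$ with $h(\bar x)\le m/2$ satisfies
$$\Phi(h)\le Sm/2+N<Sm-N\le\sup_{F_0}\Phi .$$
If a generator $h=\pm\phi\circ f$ has $h(\bar x)>m/2$, then its sign is positive and $f(x_i)>m/2-\rho>0$ for all $i$. In that case $\Phi(h)=\Phi(f)$. Induction on $j$ gives $\sup_{F_j}\Phi\le\sup_{F_0}\Phi$. Conversely, the optimal $f\in F_0$ has $f(\bar x)>m/2$, so $\phi\circ f\in H$ has the same value. This proves the claim.

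Let $N'=N(\sigma-\frac Sn\mathbf 1)$. On $E$ we have
$$N\le N'+|S|s\le N'+N/2 ,$$
so $N\le2N'$ and $|S|m\le8N'$. Put $u=q_*\sqrt n$, and use $\mathbf 1_E\le64N'^2/(S^2m^2)$ when $|S|>u$. Lemmas 1 and 4, together with (2), give for $j=0,1$
$$\mathbb E[N^j\mathbf 1_E]\le C(s_*\sqrt n)^j\Big(\mathbb P(|S|\le u)+u^2\,\mathbb E[S^{-2};|S|>u]\Big)\le C(s_*\sqrt n)^jq_* .$$
The same bounds hold for the mixed sample, whose corresponding variable and event we call $\tilde X$ and $\tilde E$.

The quantity to be estimated is $|\mathbb E[X-\tilde X]|/n$. The case $j=1$ bounds it by $Cq_*s_*/\sqrt n$. Also, $X-\tilde X$ vanishes outside $E\cup\tilde E$, and the Lipschitz property gives $|X-\tilde X|\le4(1-\lambda)ns$. So the case $j=0$ bounds it by $Cq_*(1-\lambda)s$.

Finally, mixing lowers $s_\perp^2$ by $\kappa s_\perp^2$ in expectation, and Lemma 2 gives (10). ∎

The first term of (10) dominates when $\kappa>0$ is fixed, $s_\perp\asymp s_*$, and both $n$ and $m/s$ tend to infinity. In that regime (10) gives the reduction with its exact constant, uniformly in depth and width.

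## 8 Conclusion and Discussion

We determined the order of the change in empirical Rademacher complexity caused by mixup, sample by sample for linear classifiers and in the worst case for ReLU networks. For linear classifiers the change is a reduction proportional to the mixing strength. For networks it can have either sign, and its worst-case order is already reached at strength $n^{-1/2}$.

The network lower bounds use dimension of order $n$, and we do not know the sharp rate in fixed dimension. We also do not know whether $s_*$ can be replaced by $s$ in Theorem 2. Finally, as in [5], we measure complexity on the mixed inputs. Those inputs are dependent and do not follow the test distribution, so the results do not by themselves compare test errors.

## References

1. Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities*. Oxford University Press (2013)
2. Carratino, L., Cissé, M., Jenatton, R., Vert, J.-P.: On mixup regularization. JMLR 23 (2022)
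3. Chen, S., Dobriban, E., Lee, J.H.: A group-theoretic framework for data augmentation. arXiv:1907.10905 (2019)
4. Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. COLT (2018)
5. Kimura, M.: Why mixup improves the model performance. arXiv:2006.06231 (2020)
6. Ledoux, M., Talagrand, M.: *Probability in Banach Spaces*. Springer (1991)
7. Nakhleh, J., Nowak, R.D.: Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546 (2026)
8. Neyshabur, B., Tomioka, R., Srebro, N.: Norm-based capacity control in neural networks. COLT (2015)
9. Sellke, M.: On size-independent sample complexity of ReLU networks. arXiv:2306.01992 (2023)
10. Shamir, O.: A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890 (2026)
11. Shimada, T., Yamaguchi, S., Hayashi, K., Kobayashi, S.: Data interpolating prediction: alternative interpretation of mixup. arXiv:1906.08412 (2019)
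12. Zhang, H., Cissé, M., Dauphin, Y.N., Lopez-Paz, D.: mixup: beyond empirical risk minimization. ICLR (2018)
13. Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., Zou, J.: How does mixup help with robustness and generalization? ICLR (2021)
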